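# AN EXACT MASK CRITERION FOR THE UNIFORM REDUCTION OF DISCRETE 3D PHASE RETRIEVAL TO PROJECTION TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Discrete 3D phase retrieval is studied for noiseless, oversampled diffraction patterns and known phase masks. Fannjiang showed that, for each fixed object (with a non-line projection in the Born case), one coded and one uncoded pattern determine the exit wave for almost every mask. We characterize the masks that work for all waves at once. The two patterns determine every wave with at least three nonzero pixels, up to a constant phase, if and only if the phase increments of the mask at each nonzero lag are distinct modulo $2\pi$. Almost every mask has this property, as does a generic astigmatic lens. Such a wave on $N$ pixels is then recovered in $O(N\log^2N)$ exact operations.

The criterion extends to every finite family of phase masks and to incoherent mixtures of $r$ waves. On a sufficiently large grid, exactly $2r$ patterns are needed to determine the off-diagonal mutual intensity of every such mixture. We also give two uniform reductions without a beam splitter, for almost every mask. One treats strong-phase waves with a vacuum border. The other treats weak-phase projections with at least three nonzero pixels, recorded at two distinct unknown lattice positions.

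## 1. INTRODUCTION

Serial diffraction experiments record the far-field intensities of many particles whose orientations and positions are not controlled [6]. Cryo-electron microscopy faces similar uncertainties, but it records projections, for which mature methods of classification and alignment exist [13]. It is therefore desirable to convert each snapshot into a projection before any orientation is estimated.

Fannjiang [9] proposed to split the exit wave and send one copy through a phase mask. His main reduction theorems are [9, Theorems 6.1 and 7.1], which reappear as [10, Theorems 3.1 and 3.4]. For a fixed object and direction, they show that the coded and uncoded patterns determine the exit wave for almost every mask with independent continuous phases. In the Born approximation, the projection must not be supported on a line, and a constant phase remains undetermined.

The null set of bad masks in these theorems depends on the object and the direction. A mask, however, is made once and then meets a continuum of orientations and conformations. The theorems neither supply a mask that serves them all nor allow a given mask to be tested. The order of quantifiers matters: for the companion two-direction theorem [9, Theorem 7.3], we show that it cannot be reversed.

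For the beam splitter it can be reversed, and the good masks have an exact description. Throughout, the masks are known and the patterns are noiseless and oversampled.

- A coded and an uncoded pattern determine every wave with at least three nonzero pixels, up to a constant phase, if and only if the mask is a *Sidon mask* (Theorem 5.1). No family of phase masks can lower the number three. For Sidon masks there is a direct algorithm of nearly linear arithmetic cost (Theorem 5.3).
- A similar necessary and sufficient condition holds for any number of phase masks and for the off-diagonal mutual intensity of mixtures of $r$ waves (Theorem 4.2). On a $p\times p$ grid with $p(p-1)\ge2r$, the least number of masks is $2r$ (Theorem 7.1).
- For almost every mask, the splitter and the uncoded aperture can both be removed. One pattern suffices for all strong-phase waves with a vacuum border. Two patterns at distinct unknown lattice positions suffice, up to a constant phase, for all weak-phase projections with at least three nonzero pixels (Theorems 8.1 and 8.2).

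Earlier uniqueness results for masks are surveyed in [4]. The random-mask theorems of [8, 9, 10] concern a fixed object. So does the recent PhaseLift guarantee of Huang and Li [18], which uses logarithmically many masks without oversampling. Jaganathan, Eldar and Hassibi [19] showed that two masks determine almost all signals. They also gave a pair, with one opaque pixel, that determines every signal whose first entry is nonzero. Guarantees for all signals are known for particular designs that are not phase masks: three interference patterns [3], the moduli of a polynomial on two circles [5], and three real masks on the line [20]. We know of no earlier necessary and sufficient condition for phase masks.

Several ingredients are borrowed. The triangular-minor bound in Appendix A underlies Roth's array codes [22] and the subspace constructions of [7, 16]; see also [21]. Those constructions choose the linear measurements freely, whereas here all lags are tied to the same physical masks. The decoder in Appendix D follows [22, 12]. Recursion from the extreme lags goes back at least to Hayes and Quatieri [15]. Our contributions are the mask criterion with its converse, and the resulting uniform reductions.

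Sections 2 and 3 describe the model, and Section 4 gives the general criterion. Sections 5–8 treat pairwise measurements, mask design, mixtures and schemes without a splitter. Section 9 discusses limitations. The proofs are in the appendices.

## 2. FORWARD MODEL

Let $O_n$ be the space of complex arrays on an $n\times n\times n$ grid. For $f\in O_n$, let $f_{\mathbf t}$ be its discrete projection in the direction $\mathbf t$, as defined in [2, 9]. In a coordinate direction this is the ordinary sum along the axis. Let $f^*_{\mathbf t}$ be a translate of $f_{\mathbf t}$ by an unknown lattice vector.

The exit wave is observed on the window
$$\Omega=\{0,\dots,p-1\}^2,\qquad p\ge2,\qquad N=p^2.$$
In [9], $p=2n-1$. With $\kappa$ the wavenumber, the two models are
$$u=e^{i\kappa f^*_{\mathbf t}}\quad\text{(Rytov, strong phase)},\qquad u=f^*_{\mathbf t}\quad\text{(dark-field Born, weak phase)}.$$
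We call any $u\in\mathbb C^\Omega$ a *wave*.

In [9, (37)] the translated projection is assumed to be supported in the central $n\times n$ block. For $n\ge3$ it then vanishes on the border of $\Omega$. Interpolation at non-integer slopes need not preserve supports, so this is a modelling hypothesis. We state it whenever we use it.

Vibration, partial coherence or a change of conformation can make a snapshot an incoherent sum of the patterns of waves $u_1,\dots,u_r$ [23]. Such a snapshot depends only on the mutual intensity
$$Y=\sum_{j=1}^r u_ju_j^\dagger=UU^\dagger,\qquad U=[u_1,\dots,u_r].$$
We call a positive semidefinite matrix $Y$ a *state*. A single wave corresponds to $Y=uu^\dagger$.

## 3. DIFFRACTION PATTERN

A *phase mask* is a function $\mu=e^{i\phi}$ on $\Omega$ with $\phi$ real. The uncoded aperture is $\mu\equiv1$. For a lag $\mathbf k\in\mathbb Z^2$, put
$$\Omega_{\mathbf k}=\{\mathbf n\in\Omega:\mathbf n+\mathbf k\in\Omega\}.$$
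The pattern of $Y$ under $\mu$ is
$$\sum_{j}\Big|\sum_{\mathbf n}\mu(\mathbf n)u_j(\mathbf n)e^{-2\pi i\mathbf n\cdot\mathbf w}\Big|^2=\sum_{\mathbf k}R_\mu Y(\mathbf k)e^{-2\pi i\mathbf k\cdot\mathbf w},$$
where
$$R_\mu Y(\mathbf k)=\sum_{\mathbf n\in\Omega_{\mathbf k}}\mu(\mathbf n+\mathbf k)\overline{\mu(\mathbf n)}\,Y(\mathbf n+\mathbf k,\mathbf n).\tag{1}$$
As in [9], patterns are sampled on the regular $(2p-1)\times(2p-1)$ frequency grid. The samples are therefore equivalent to the autocorrelation (1).

We use two elementary facts. First, the diagonal of $Y$ enters only through $R_\mu Y(0)=\operatorname{tr}Y$. Second, an array $v$ and its *twin* $\gamma\,\overline{v(\boldsymbol\sigma-\cdot)}$, with $|\gamma|=1$ and $\boldsymbol\sigma\in\mathbb Z^2$, have the same Fourier modulus.

## 4. INFORMATION EQUIVALENCE UNDER UNCERTAINTIES

A theorem valid for all waves covers all objects, orientations and positions simultaneously. To formulate one, let $\mathcal M=(\mu_0,\dots,\mu_{L-1})$ be a family of phase masks and set
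$$c_{\mathbf k}(\mathbf n)=\big(\mu_l(\mathbf n+\mathbf k)\overline{\mu_l(\mathbf n)}\big)_{l=0}^{L-1}\in\mathbb C^L,\qquad \mathbf n\in\Omega_{\mathbf k}.$$

**Definition 4.1.** The family $\mathcal M$ is *$r$-separating* if, for every $\mathbf k\ne0$ and all distinct $\mathbf n_1,\dots,\mathbf n_s\in\Omega_{\mathbf k}$ with $s\le2r$, the vectors $c_{\mathbf k}(\mathbf n_1),\dots,c_{\mathbf k}(\mathbf n_s)$ are linearly independent.

A state $UU^\dagger$ of rank $r$, with $U\in\mathbb C^{N\times r}$, is *nondegenerate* if $U$ has $2r+1$ rows, any $r$ of which are linearly independent.

For $r=1$, nondegeneracy means that the wave has at least three nonzero pixels.

**Theorem 4.2.** *For every $r\ge1$ and every finite family $\mathcal M$ of phase masks, the following are equivalent.*

*(a) $\mathcal M$ is $r$-separating.*

*(b) Any two states of rank at most $r$ with the same patterns under $\mathcal M$ have the same off-diagonal entries.*

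*When these hold, every nondegenerate state of rank $r$ is determined by its patterns among all states of rank at most $r$.*

The proof is given in Appendix A. It applies unchanged to any finite $\Omega\subset\mathbb Z^d$, with patterns sampled finely enough to give (1).

## 5. REDUCTION WITH PAIRWISE MEASUREMENTS

Call $\mu$ a *Sidon mask* if, for every $\mathbf k\neq0$, the map
$$\mathbf n\longmapsto\mu(\mathbf n+\mathbf k)\overline{\mu(\mathbf n)}\quad\text{is injective on }\Omega_{\mathbf k}.\tag{2}$$
Equivalently, the graph of $\mu$ is a Sidon set in $\mathbb Z^2\times S^1$. Condition (2) involves only $O(N^2)$ increments of the mask. It says exactly that the pair $(1,\mu)$ is $1$-separating.

**Theorem 5.1.** *For a finite family $\mathcal M$ of phase masks, the following are equivalent.*

*(a) $\mathcal M$ is $1$-separating.*

*(b) Every wave with at least three nonzero pixels is determined by its patterns, among all waves, up to a constant phase.*

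*(c) The same holds for every wave with three or four nonzero pixels.*

*In particular, a coded and an uncoded pattern have property (b) if and only if $\mu$ is a Sidon mask.*

The proof is given in Appendix B.

The number three is optimal. The position of a single pixel is invisible to phase masks. For a two-pixel wave, exchanging the two moduli preserves the trace and the off-diagonal entries of $uu^\dagger$, and hence every pattern.

Since a strong-phase wave vanishes nowhere, we obtain the following reduction.

**Corollary 5.2.** *Fix a Sidon mask. The following hold for all $f,g\in O_n$, all directions $\mathbf t,\mathbf t'$ and all translations. Suppose that the snapshots of $f^*_{\mathbf t}$ and $g^*_{\mathbf t'}$ have the same coded pattern and the same uncoded pattern.*

*(i) In the Rytov model, $e^{i\kappa g^*_{\mathbf t'}}=e^{i\theta}e^{i\kappa f^*_{\mathbf t}}$ for a real constant $\theta$. If the two projections vanish at a common pixel, then $e^{i\theta}=1$.*

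*(ii) In the Born model, if $f^*_{\mathbf t}$ has at least three nonzero pixels, then $g^*_{\mathbf t'}=e^{i\theta}f^*_{\mathbf t}$ for a real constant $\theta$.*

Random masks are almost surely Sidon (Proposition 6.1). Thus Corollary 5.2 contains Theorems 6.1 and 7.1 of [9], with a single null set for all objects and directions. It also covers line objects with at least three pixels.

Conversely, every array on an $n\times n$ block is a translate of an axial projection of some object. The Sidon property on each block that projections may occupy is therefore necessary for (ii).

**Theorem 5.3.** *Let $\mu$ be a Sidon mask. A deterministic algorithm recovers every wave with at least three nonzero pixels, up to a constant phase, from its coded and uncoded patterns. It uses $O(N\log^2N)$ exact operations: complex arithmetic, conjugations, zero tests and one square root.*

The proof is also in Appendix B.

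**Remark 5.4.** For nowhere-vanishing waves, the Sidon property is sufficient but not necessary. Let $\mathbf a=(0,0)$ and $\mathbf b=(p-1,p-1)$. For such waves the algorithm needs only
$$\mu(\mathbf n)\mu(\mathbf a+\mathbf b-\mathbf n)\neq\mu(\mathbf a)\mu(\mathbf b)\qquad(\mathbf n\ne\mathbf a,\mathbf b).$$
Flipping the sign of the pixel $\mathbf a$ achieves this, much as in the design of [19].

## 6. MASK DESIGN

A mask has *$Q$ levels* if its values are $Q$-th roots of unity.

**Proposition 6.1.**

*(i) A mask whose phases are independent and have no atoms is almost surely Sidon.*

*(ii) If $\alpha,\beta,\gamma,\pi$ are linearly independent over $\mathbb Q$, then the astigmatic lens*
$$\phi(\mathbf n)=\alpha n_1^2+\beta n_1n_2+\gamma n_2^2$$
*is Sidon on every grid.*

*(iii) A $1$-separating family of $L$ masks with $Q$ levels satisfies $Q^{L-1}\ge p(p-1)$. Conversely, if $Q$ is prime and $Q^{L-1}>p^2$, such a family exists with $\mu_0\equiv1$.*

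The proof is given in Appendix C. The construction in (iii) adapts Welch's construction of Costas arrays [14].

By the prime number theorem, the least number of levels of a Sidon mask is $(1+o(1))p^2$. Likewise, the least number of binary phase masks with property (b) of Theorem 5.1 is $2\log_2p+O(1)$.

## 7. REDUCTION FOR INCOHERENT MIXTURES

**Theorem 7.1.** *Let $r\ge1$ and $p(p-1)\ge2r$.*

*(i) No family of fewer than $2r$ phase masks determines the off-diagonal entries of every state of rank at most $r$.*

*(ii) The family $(1,\mu,\mu^2,\dots,\mu^{2r-1})$ does so if and only if $\mu$ is Sidon. In that case the off-diagonal entries can be computed in a number of exact operations polynomial in $N$. So can the whole state, if it is nondegenerate of rank $r$.*

*(iii) The uncoded aperture together with $2r-1$ masks, all of whose phases are independent and have no atoms, is almost surely $r$-separating.*

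The proof is given in Appendix D. For the lens in Proposition 6.1(ii), the family in (ii) consists of $2r$ equally spaced lens strengths.

The lower bound (i) uses sparse waves, and we do not claim that a typical state needs $2r$ patterns. Also, $Y$ determines its constituent waves only up to unitary mixing.

## 8. REDUCTION WITHOUT A BEAM SPLITTER

A known border can replace the uncoded pattern for strong-phase objects. Define
$$A(z)=\sum_{j=0}^{p-1}\mu(p-1,j)z^j,\qquad B(z)=\sum_{j=0}^{p-1}\overline{\mu(0,j)}\,z^{p-1-j}.$$

**Theorem 8.1.** *Suppose that $A$ and $B$ have no common zero. Then two waves that equal $1$ on the border of $\Omega$ and have the same coded pattern are equal. The hypothesis holds almost surely if the phases of $\mu$ are independent and have no atoms.*

The proof uses the row recursion of Hayes and Quatieri [15]. Fienup [11] showed that boundary values alone need not give uniqueness. Here the mask supplies the missing coprimality, independently of the object.

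Under the support hypothesis of [9], with $n\ge3$, Theorem 8.1 makes [9, Theorem 6.3] uniform and dispenses with its uncoded pattern. The same applies to the strong-phase results of [9] on random conical tilt and orthogonal tilt.

For weak-phase objects, suppose that a particle is exposed twice behind the same mask, in the same orientation. In the next theorem the mask is defined on $\mathbb Z^2$, and the patterns are sampled finely enough to give the autocorrelations.

**Theorem 8.2.** *Let the phases of $\mu$ be independent and have no atoms. Almost surely, the following holds for all finitely supported $u,u'$ and all $\mathbf s,\mathbf s'\in\mathbb Z^2$, provided that $u$ has at least three nonzero pixels and $\mathbf s\ne0$.*

*If $u$ and $u'$ have the same coded pattern, and so do $u(\cdot-\mathbf s)$ and $u'(\cdot-\mathbf s')$, then $\mathbf s'=\mathbf s$ and $u'=e^{i\theta}u$ for a real constant $\theta$.*

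An orthogonal tilt cannot replace this translation.

**Proposition 8.3.** *Let $n\ge3$, and let $\mathbf t,\mathbf t_0$ be the first two coordinate directions. For every phase mask there are $f,g\in O_n$ such that, in the Born model:*

- *$f_{\mathbf t}$ is not supported on a line, and $g_{\mathbf t_0}=f_{\mathbf t_0}$;*
- *$f_{\mathbf t}$ and $g_{\mathbf t}$ have the same coded pattern;*
- *$g_{\mathbf t}\ne e^{i\theta}f_{\mathbf t}$ for every real $\theta$.*

Hence no mask makes [9, Theorem 7.3] hold for all objects. This does not contradict its fixed-object statement, because $f$ depends on the mask. The three results of this section are proved in Appendix E.

## 9. CONCLUSIONS AND DISCUSSION

With a beam splitter, one fixed Sidon mask reduces every snapshot with at least three nonzero pixels to its exit wave, up to a constant phase. No other phase mask does so. Orientations and positions play no part in this step, and the same mask, through its powers, handles mixtures with the least possible number of patterns.

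All results concern exact data. The recursion of Theorem 5.3 divides by the extreme pixel values and may amplify errors severely; we prove no noise bound. We have not characterized the masks that determine all nowhere-vanishing waves. Finally, the subsequent steps of alignment, phase unwrapping and tomographic inversion are not changed by this work.

## REFERENCES

[1] T. W. Anderson and H. Rubin, "Statistical inference in factor analysis," *Proc. Third Berkeley Symp. Math. Statist. Probab.* **5** (1956), 111–150.

[2] A. Averbuch and Y. Shkolnisky, "3D discrete X-ray transform," *Appl. Comput. Harmon. Anal.* **17** (2004), 259–276.

[3] R. Beinert, "One-dimensional phase retrieval with additional interference measurements," arXiv:1604.04489.

[4] T. Bendory, R. Beinert and Y. C. Eldar, "Fourier phase retrieval: uniqueness and algorithms," arXiv:1705.09590.

[5] B. G. Bodmann and N. Hammen, "Stable phase retrieval with low-redundancy frames," *Adv. Comput. Math.* **41** (2015), 317–331.

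[6] H. N. Chapman *et al.*, "Femtosecond X-ray protein nanocrystallography," *Nature* **470** (2011), 73–77.

[7] T. Cubitt, A. Montanaro and A. Winter, "On the dimension of subspaces with bounded Schmidt rank," *J. Math. Phys.* **49** (2008), 022107.

[8] A. Fannjiang, "Absolute uniqueness of phase retrieval with random illumination," *Inverse Problems* **28** (2012), 075008.

[9] A. Fannjiang, "3D unwrapped phase retrieval with coded aperture is reducible to projection tomography," preprint.

[10] A. Fannjiang, "3D tomographic phase retrieval and unwrapping," arXiv:2208.04798.

[11] J. R. Fienup, "Phase retrieval using boundary conditions," *J. Opt. Soc. Am. A* **3** (1986), 284–288.

[12] M. A. Forbes and A. Shpilka, "On identity testing of tensors, low-rank recovery and compressed sensing," *Proc. 44th ACM STOC* (2012), 163–172.

[13] J. Frank, *Three-Dimensional Electron Microscopy of Macromolecular Assemblies*, 2nd edition, Oxford University Press, 2006.

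[14] S. W. Golomb and H. Taylor, "Constructions and properties of Costas arrays," *Proc. IEEE* **72** (1984), 1143–1163.

[15] M. H. Hayes and T. F. Quatieri, "Recursive phase retrieval using boundary conditions," *J. Opt. Soc. Am.* **73** (1983), 1427–1433.

[16] T. Heinosaari, L. Mazzarella and M. M. Wolf, "Quantum tomography under prior information," *Comm. Math. Phys.* **318** (2013), 355–374.

[17] J. van der Hoeven, "Relax, but don't be too lazy," *J. Symbolic Comput.* **34** (2002), 479–542.

[18] G. Huang and S. Li, "PhaseLift for coded diffraction patterns: optimal sampling rate," arXiv:2608.02450.

[19] K. Jaganathan, Y. C. Eldar and B. Hassibi, "Phase retrieval with masks using convex optimization," *Proc. IEEE ISIT* (2015), 1655–1659.

[20] P. Jaming and M. Rathmair, "Uniqueness of phase retrieval from three measurements," arXiv:2205.08753.

[21] M. Kech, "Explicit frames for deterministic phase retrieval via PhaseLift," arXiv:1508.00522.

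[22] R. M. Roth, "Maximum-rank array codes and their application to crisscross error correction," *IEEE Trans. Inform. Theory* **37** (1991), 328–336.

[23] P. Thibault and A. Menzel, "Reconstructing state mixtures from diffraction measurements," *Nature* **494** (2013), 68–71.

## APPENDIX A. PROOF OF THEOREM 4.2

Let $\prec$ be the lexicographic order on $\mathbb Z^2$, which is invariant under translation. The *lag* of the matrix position $(\mathbf m,\mathbf n)$ is $\mathbf m-\mathbf n$. By (1), two states $Y,Y'$ have the same patterns if and only if $X=Y-Y'$ satisfies
$$\sum_{\mathbf n\in\Omega_{\mathbf k}}X(\mathbf n+\mathbf k,\mathbf n)\,c_{\mathbf k}(\mathbf n)=0\qquad\text{for all }\mathbf k.\tag{3}$$

**(a) implies (b).** The matrix $X$ is Hermitian and has rank at most $2r$. Suppose that it is not diagonal. Let $\mathbf k\succ0$ be the greatest lag at which $X$ has a nonzero entry. List the pixels with $X(\mathbf n+\mathbf k,\mathbf n)\ne0$ as $\mathbf n_1\prec\dots\prec\mathbf n_s$. By (3) and (a), $s\ge2r+1$.

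Consider the submatrix $[X(\mathbf n_i+\mathbf k,\mathbf n_j)]_{i,j=1}^s$. Its diagonal entries are nonzero. For $i>j$, its entry has lag $\mathbf k+\mathbf n_i-\mathbf n_j\succ\mathbf k$ and so vanishes. The submatrix is triangular and invertible. Thus $\operatorname{rank}X\ge2r+1$, a contradiction.

**(b) implies (a).** If (a) fails, there are $\mathbf k\neq0$ and distinct pixels $\mathbf n_i\in\Omega_{\mathbf k}$ with
$$\sum_{i=1}^st_i\,c_{\mathbf k}(\mathbf n_i)=0,\qquad t_i\ne0,\qquad s\le2r.$$
Since each $c_{\mathbf k}(\mathbf n)$ is nonzero, $s\ge2$. Choose signs $\varepsilon_i=\pm1$ so that each sign occurs at least once and at most $r$ times. For $\lambda_i>0$, put
$$v_i=\lambda_i\delta_{\mathbf n_i}+\varepsilon_it_i\lambda_i^{-1}\delta_{\mathbf n_i+\mathbf k},\qquad Y=\sum_{\varepsilon_i=1}v_iv_i^\dagger,\qquad Y'=\sum_{\varepsilon_i=-1}v_iv_i^\dagger.$$
Both states have rank at most $r$. The only nonzero off-diagonal entries of $X=Y-Y'$ are $X(\mathbf n_i+\mathbf k,\mathbf n_i)=t_i$ and their Hermitian counterparts. Hence (3) holds at every nonzero lag, for any choice of the $\lambda_i$.

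The norm $\|v_i\|^2=\lambda_i^2+|t_i|^2\lambda_i^{-2}$ is continuous in $\lambda_i$ and tends to infinity with it. By increasing one $\lambda_i$ in the group with the smaller trace, we can arrange that $\operatorname{tr}Y=\operatorname{tr}Y'$. Then (3) also holds at lag $0$, and (b) fails.

**The diagonal.** This step is the identification argument of factor analysis [1]. Let $Y=UU^\dagger$ be nondegenerate of rank $r$, and fix a pixel $\mathbf n$. Among the $2r+1$ distinguished rows of $U$, choose disjoint $r$-element sets $I,J$ that avoid $\mathbf n$. The submatrix $Y[I,J]=U_IU_J^\dagger$ is invertible. Since $Y[I\cup\{\mathbf n\},J\cup\{\mathbf n\}]$ has rank at most $r$,
$$Y(\mathbf n,\mathbf n)=Y[\mathbf n,J]\,Y[I,J]^{-1}\,Y[I,\mathbf n].\tag{4}$$
The right side contains only off-diagonal entries. Any $Y'$ of rank at most $r$ with the same off-diagonal entries therefore satisfies the same formula. Hence $Y'=Y$. ∎

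## APPENDIX B. PROOFS OF THEOREMS 5.1 AND 5.3

**Proof of Theorem 5.1.** Theorem 4.2 with $r=1$ shows that (a) implies (b), because $uu^\dagger$ determines $u$ up to a constant phase. Clearly (b) implies (c).

Suppose that (a) fails. Replacing $u$ by $\mu_0u$ and $\mu_l$ by $\mu_l/\mu_0$, we may assume that $\mu_0\equiv1$. Proportional vectors $c_{\mathbf k}(\mathbf n)$ are then equal. So there are $\mathbf k\ne0$ and $\mathbf n\ne\mathbf n'$ with
$$\mu_l(\mathbf n+\mathbf k)\mu_l(\mathbf n')=\mu_l(\mathbf n'+\mathbf k)\mu_l(\mathbf n)=:\gamma_l\qquad\text{for all }l.$$
Put
$$S=\{\mathbf n,\mathbf n',\mathbf n+\mathbf k,\mathbf n'+\mathbf k\},\qquad\boldsymbol\sigma=\mathbf n+\mathbf n'+\mathbf k.$$
The set $S$ has three or four elements and is invariant under $\mathbf m\mapsto\boldsymbol\sigma-\mathbf m$. Moreover, $\mu_l(\mathbf m)\mu_l(\boldsymbol\sigma-\mathbf m)=\gamma_l$ on $S$.

Let $u$ have support $S$, with entries of distinct moduli, and let $u'=\overline{u(\boldsymbol\sigma-\cdot)}$. Then
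$$\mu_lu'=\gamma_l\,\overline{(\mu_lu)(\boldsymbol\sigma-\cdot)}$$
is a twin of $\mu_lu$ for every $l$. All patterns agree, but $|u'|\ne|u|$. Thus (c) fails. ∎

**Proof of Theorem 5.3.** Compute the two autocorrelations by fast Fourier transforms, in $O(N\log N)$ operations.

Identify a pixel $\mathbf n$ with the integer $(2p-1)n_1+n_2$. This map is additive and injective on $\Omega-\Omega$. Call the integers that do not represent pixels *holes*, and put $u=0$ and $\mu=1$ there. The data become the one-dimensional autocorrelations $R_0$ of $u$ and $R_1$ of $\mu u$.

*Locating the wave.* Let $a<b$ be the first and last points of the support of $u$. Then $M=b-a<2N$ is the greatest lag at which $R_0$ is nonzero, and
$$R_0(M)=u(b)\overline{u(a)},\qquad R_1(M)/R_0(M)=\mu(b)\overline{\mu(a)}.$$
By (2), one scan of the pixel pairs at lag $M$ identifies $a$ and $b$.

*The recursion.* For $0\le j\le M$, set
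$$x_j=\overline{u(a+j)/u(a)},\qquad y_j=u(b-j)/u(b),$$
$$\alpha_j=\overline{\mu(a+j)/\mu(a)},\qquad\beta_j=\mu(b-j)/\mu(b).$$
All four equal $1$ at $j=0$. Expanding the autocorrelations at lag $M-j$, for $1\le j<M$, gives
$$x_j+y_j=\frac{R_0(M-j)}{R_0(M)}-\sum_{i=1}^{j-1}x_iy_{j-i},\tag{5}$$
$$\alpha_jx_j+\beta_jy_j=\frac{R_1(M-j)}{R_1(M)}-\sum_{i=1}^{j-1}\alpha_ix_i\,\beta_{j-i}y_{j-i}.\tag{6}$$
The right sides involve only the data and earlier terms.

If $a+j$ or $b-j$ is a hole, the corresponding unknown is zero and (5) gives the other. Otherwise, $(a,a+j)$ and $(b-j,b)$ are distinct pixel pairs with the same nonzero two-dimensional lag. By (2),
$$\mu(a+j)\overline{\mu(a)}\ne\mu(b)\overline{\mu(b-j)},$$
which says that $\alpha_j\ne\beta_j$. Equations (5) and (6) then determine $x_j$ and $y_j$.

*The scale.* Since $u$ has a third nonzero pixel, $x_j\ne0$ for some $0<j<M$. For this $j$,
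$$\frac{u(b)}{u(a)}=\frac{\overline{x_j}}{y_{M-j}},\qquad|u(a)|^2=R_0(M)\,\frac{y_{M-j}}{\overline{x_j}}.$$
We now know $u/u(a)$ and $|u(a)|$, and hence $u$ up to a constant phase.

*The cost.* The sums in (5) and (6) are online convolutions. Relaxed multiplication [17] computes the first $M$ coefficients of a product of two complex power series in $O(M\log^2M)$ operations. It outputs each coefficient using only the input coefficients of at most that index. Apply it to $(x_1,x_2,\dots)$ and $(y_1,y_2,\dots)$, and to their masked versions. The stated bound follows. ∎

For Remark 5.4, note that the maximal possible lag of a nowhere-vanishing wave identifies $a$ and $b$ as the two corners. The only other use of the mask is the inequality $\alpha_j\ne\beta_j$.

## APPENDIX C. PROOF OF PROPOSITION 6.1

We use the following fact, which follows by induction on the number of variables.

**(G)** *A nonzero Laurent polynomial in independent, nonvanishing complex random variables without atoms is almost surely nonzero.*

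**(i)** Fix $\mathbf k\ne0$ and distinct $\mathbf n,\mathbf n'\in\Omega_{\mathbf k}$. The quotient of the two increments in (2) is a Laurent monomial in the mask values. Its exponents are the coefficients of
$$(\mathbf z^{\mathbf n}-\mathbf z^{\mathbf n'})(\mathbf z^{\mathbf k}-1)\in\mathbb Z[z_1^{\pm1},z_2^{\pm1}].$$
This product is nonzero, so the monomial is nonconstant. By (G), it almost surely differs from $1$. There are finitely many triples $(\mathbf k,\mathbf n,\mathbf n')$.

**(ii)** With $\mathbf j=\mathbf n-\mathbf n'$, the two phase increments differ by
$$2\alpha k_1j_1+\beta(k_1j_2+k_2j_1)+2\gamma k_2j_2.$$
If this lies in $2\pi\mathbb Z$, the three integer coefficients vanish. Then $(k_1X+k_2)(j_1X+j_2)$ is the zero polynomial, so $\mathbf k=0$ or $\mathbf j=0$.

**(iii)** For $\mathbf k=(1,0)$, the set $\Omega_{\mathbf k}$ has $p(p-1)$ elements. After division by their first coordinates, the vectors $c_{\mathbf k}(\mathbf n)$ must be distinct. They can take at most $Q^{L-1}$ values, which proves the lower bound.

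For the converse, let $\omega$ generate the multiplicative group of the field with $Q^{L-1}$ elements. Its order is at least $N$. Put $e(\mathbf n)=pn_1+n_2$. Let $d_1(\mathbf n),\dots,d_{L-1}(\mathbf n)$ be the coordinates of $\omega^{e(\mathbf n)}$ in a basis over $\mathbb F_Q$, and define
$$\mu_0=1,\qquad\mu_l=\exp(2\pi i\,d_l/Q)\quad(1\le l<L).$$
The vector $c_{\mathbf k}(\mathbf n)$ has first coordinate $1$, and its other coordinates encode the field element
$$\omega^{e(\mathbf n)}\big(\omega^{e(\mathbf k)}-1\big).$$
If $\mathbf k\ne0$ and $\Omega_{\mathbf k}$ is nonempty, then $0<|e(\mathbf k)|<N$, so the second factor is nonzero. The first factor takes distinct values on $\Omega$. No two of the vectors $c_{\mathbf k}(\mathbf n)$ are therefore proportional. ∎

## APPENDIX D. PROOF OF THEOREM 7.1

**Uniqueness and the lower bound.** The set $\Omega_{(1,0)}$ has at least $2r$ elements, and any $2r$ vectors in $\mathbb C^L$ are dependent if $L<2r$. Theorem 4.2 gives (i).

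For the family in (ii),
$$c_{\mathbf k}(\mathbf n)=(1,\lambda_{\mathbf n},\dots,\lambda_{\mathbf n}^{2r-1}),\qquad\lambda_{\mathbf n}=\mu(\mathbf n+\mathbf k)\overline{\mu(\mathbf n)}.$$
By the Vandermonde determinant, this family is $r$-separating exactly when the $\lambda_{\mathbf n}$ are distinct at each nonzero lag. This is (2).

For (iii), fix $\mathbf k\neq0$ and $s\le2r$ distinct pixels of $\Omega_{\mathbf k}$. The minor formed by the first $s$ coordinates of their vectors $c_{\mathbf k}(\mathbf n)$ is a Laurent polynomial in the mask values. It is nonzero at $\mu_l=\mu^l$ with $\mu$ Sidon. Apply (G) to the finitely many such minors.

**The algorithm.** Order the rows and columns of $Y$ by $\prec$. For a position $(\mathbf m,\mathbf n)$, write the submatrix with rows $\succeq\mathbf m$ and columns $\preceq\mathbf n$ as
$$D=\begin{bmatrix}b&d\\C&c\end{bmatrix},\qquad d=Y(\mathbf m,\mathbf n).$$
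All entries of $C,b,c$ have lag greater than $\mathbf m-\mathbf n$.

Let $\beta=1$ if $b$ is outside the row space of $C$, and $\beta=0$ otherwise. Define $\gamma$ similarly, using $c$ and the column space. Call the position *erased* if $\beta+\gamma>0$, and put $\widehat d=0$ in that case. Otherwise write $b=\xi C$ and put $\widehat d=\xi c$, which does not depend on the choice of $\xi$. Call the position a *pivot* if it is not erased and $d\ne\widehat d$.

Gaussian elimination gives
$$\operatorname{rank}D=\operatorname{rank}C+\beta+\gamma+\mathbf 1_{\rm pivot}.$$
Consequently,
$$\mathbf 1_{\rm pivot}=\operatorname{rank}D-\operatorname{rank}\begin{bmatrix}b\\C\end{bmatrix}-\operatorname{rank}\begin{bmatrix}C&c\end{bmatrix}+\operatorname{rank}C,$$
where empty matrices have rank zero. Summing this mixed difference shows that the rank of each lower-left submatrix equals the number of pivots in it. In particular, there are at most $r$ pivots in all. Also, a position is erased exactly when there is a pivot to its left in its row or below it in its column.

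Process the lags $\mathbf k\succ0$ in decreasing order. At lag $\mathbf k$, the erased positions and the values $\widehat d$ are computable from entries already found. Suppose that $s$ pivots have lag greater than $\mathbf k$. Each erases at most two positions of lag $\mathbf k$. The numbers $E$ of erased positions and $t$ of pivots at this lag therefore satisfy
$$E\le2s,\qquad t\le r-s,\qquad\text{and hence}\qquad E+2t\le2r.$$

Let $z_{\mathbf n}=Y(\mathbf n+\mathbf k,\mathbf n)-\widehat d_{\mathbf n}$. This vector is supported on the erased positions and the pivots. By (1), the data give $\sum_{\mathbf n}z_{\mathbf n}P(\lambda_{\mathbf n})$ for every polynomial $P$ of degree less than $2r$. Take
$$P(\lambda)=\lambda^l\prod_{\mathbf n\text{ erased}}(\lambda-\lambda_{\mathbf n}),\qquad0\le l<2r-E.$$
This yields at least $2t$ consecutive power sums of a vector supported exactly on the $t$ pivots.

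Prony's method now applies. The Hankel matrix of these sums, of order $\lfloor(2r-E)/2\rfloor$, has rank $t$. A Hankel system of order $t$ gives the monic polynomial whose roots are the pivot nodes. Evaluating it at the known, distinct $\lambda_{\mathbf n}$ locates the pivots. A Vandermonde system with $E+t\le2r$ unknowns then gives $z$.

There are $O(N)$ lags, each requiring polynomially many operations. Hermitian symmetry supplies the negative lags.

Finally, let $Y$ be nondegenerate of rank $r$. By Appendix A, for each $\mathbf n$ there are disjoint $r$-sets $I,J$ avoiding $\mathbf n$ with $Y[I,J]$ invertible. We must find such sets in polynomial time, without knowing $U$. Choose a maximal pair of disjoint sets $I,J$ avoiding $\mathbf n$, of equal size, with $Y[I,J]$ invertible, and improve it by exchanges as follows.

Let $V$ be the set of the other $N-1$ pixels. Since $Y[I,J]=U_IU_J^\dagger$, we seek two disjoint bases in the row matroid of $U$ restricted to $V$. A direct numerical way to use them, which avoids any search, is available from the off-diagonal entries alone. Write $Y^\circ$ for $Y$ with its diagonal set to zero. We use the linear relations among the rows of $U$.

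For a pixel $\mathbf m$ and a set $T\not\ni\mathbf m$ with $|T|\le r$, consider the columns outside $T\cup\{\mathbf m\}$. At least $r$ of them are distinguished, because at most $r+1$ of the $2r+1$ distinguished pixels are excluded. The corresponding rows of $U$ span $\mathbb C^r$. Hence the rows of $U$ indexed by $T\cup\{\mathbf m\}$ satisfy exactly the same linear relations as the rows of the known matrix
$$Y^\circ[T\cup\{\mathbf m\},\ \Omega\setminus(T\cup\{\mathbf m\})].$$
This gives a polynomial-time test of independence for any set of at most $r+1$ rows of $U$, and it gives the coefficients of any relation among them.

Using this test, greedily select a basis $I\subset V$ of the rows of $U$, and compute the coefficients in $U_{\mathbf n}=\sum_{\mathbf m\in I}\xi_{\mathbf m}U_{\mathbf m}$. Then
$$Y(\mathbf n,\mathbf n)=\sum_{\mathbf m\in I}\xi_{\mathbf m}Y(\mathbf m,\mathbf n),$$
and the right side contains only off-diagonal entries. So the set $J$ and the exchanges are not needed in the computation, and the diagonal is recovered in polynomial time. ∎

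## APPENDIX E. PROOFS FOR SECTION 8

**Proof of Theorem 8.1.** Let $u,u'$ be the two waves. Put
$$U_i(z)=\sum_j\mu(i,j)u(i,j)z^j,\qquad P^\sharp(z)=z^{p-1}\overline{P(1/\bar z)},$$
and define $U_i'$ in the same way from $u'$. By (1), the pattern determines $\sum_iU_{i+h}U_i^\sharp$ for every $h$.

The border condition gives $U_{p-1}=A$ and $U_0^\sharp=B$. It also shows that the differences $E_i=U'_i-U_i$ satisfy $E_0=E_{p-1}=0$ and $\deg E_i\le p-2$.

Suppose that $u\ne u'$. Let $j$ be the least index with $(E_j,E_{p-1-j})\ne(0,0)$, and put $h=p-1-j$. Then $1\le j\le h$. In the sum $\sum_{i=0}^jU_{i+h}U_i^\sharp$, the terms with $0<i<j$ are the same for both waves. Subtraction gives
$$E_hB+AE_j^\sharp=0.$$
Since $A$ and $B$ are coprime, $A$ divides $E_h$. But $\deg A=p-1$, so $E_h=0$, and then $E_j=0$. This is a contradiction.

The resultant of $A$ and $B$ is a nonzero Laurent polynomial in the mask values on two disjoint rows. The last assertion follows from (G). ∎

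**Proof of Theorem 8.2.** Define a homomorphism $\chi$ from the additive group of $\mathbb Z[z_1^{\pm1},z_2^{\pm1}]$ to $S^1$ by $\chi(\mathbf z^{\mathbf n})=\mu(\mathbf n)$. By (G) and countability, $\chi$ is almost surely injective. Fix such a mask.

The second pattern is the pattern of $u$ under the mask $\mu(\cdot+\mathbf s)$. Let $\mathbf a$ and $\mathbf a+\mathbf K$ be the least and greatest points of the support of $u$, so that $\mathbf K\ne0$. The vector $\mathbf K$ is the greatest lag at which the first autocorrelation is nonzero. Hence the extreme points of the support of $u'$ are $\mathbf a'$ and $\mathbf a'+\mathbf K$ for some $\mathbf a'$.

Dividing the second autocorrelation by the first at lag $\mathbf K$ gives
$$\chi\big(\mathbf z^{\mathbf a}(\mathbf z^{\mathbf K}-1)(\mathbf z^{\mathbf s}-1)\big)=\chi\big(\mathbf z^{\mathbf a'}(\mathbf z^{\mathbf K}-1)(\mathbf z^{\mathbf s'}-1)\big).$$
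By injectivity and cancellation,
$$\mathbf z^{\mathbf a+\mathbf s}-\mathbf z^{\mathbf a}=\mathbf z^{\mathbf a'+\mathbf s'}-\mathbf z^{\mathbf a'}.$$
Since $\mathbf s\neq0$, it follows that $\mathbf a'=\mathbf a$ and $\mathbf s'=\mathbf s$.

The mask $\nu=\mu(\cdot+\mathbf s)/\mu$ is Sidon. Indeed, for $\mathbf n\neq\mathbf n'$ and $\mathbf k\ne0$, the quotient of its two increments is
$$\chi\big((\mathbf z^{\mathbf n}-\mathbf z^{\mathbf n'})(\mathbf z^{\mathbf k}-1)(\mathbf z^{\mathbf s}-1)\big)\ne1.$$
Apply Theorem 5.1 to the waves $\mu u,\mu u'$ and the pair $(1,\nu)$, on a square containing both supports. ∎

**Proof of Proposition 8.3.** Let $\mathbf n\mapsto\boldsymbol\sigma-\mathbf n$ be the central reflection of the $n\times n$ block that carries the axial projections. On arrays over this block, define
$$Tu(\mathbf n)=\overline{\mu(\mathbf n)\,\mu(\boldsymbol\sigma-\mathbf n)\,u(\boldsymbol\sigma-\mathbf n)}.$$
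The array $\mu\,Tu$ is a twin of $\mu u$, so $u$ and $Tu$ have the same coded pattern.

The map $T$ is an antilinear involution, so its fixed space has real dimension $n^2$. The arrays with $Tu=e^{i\theta}u$ for some $\theta$ are the unimodular multiples of fixed arrays. They form a set of real dimension at most $n^2+1$. The arrays supported on a line form finitely many subspaces of real dimension at most $2n$.

On the other hand, the real subspace
$$W=\Big\{u:\ \sum_j(Tu-u)(j,k)=0\text{ for every }k\Big\}$$
has dimension at least $2n^2-2n$. For $n\ge3$ this exceeds both $n^2+1$ and $2n$. Choose $u\in W$ outside the two exceptional sets.

Fix a layer $i_0$, and let
$$f(i,j,k)=\delta_{i,i_0}u(j,k),\qquad g(i,j,k)=\delta_{i,i_0}Tu(j,k).$$
Summation over $i$ gives $f_{\mathbf t}=u$ and $g_{\mathbf t}=Tu$. Summation over $j$ gives $f_{\mathbf t_0}=g_{\mathbf t_0}$, because $u\in W$. All three assertions follow. ∎
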